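\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Optimal Circuit Depth for Quantum Information Decoupling on Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alice holds her shares of $n$ copies of a state $\rho_{AE}$ on the sites of a $D$-dimensional grid. She applies a nearest-neighbor unitary circuit without ancillas, and keeps as many qubits as she can that are maximally mixed and independent of $E$, up to a fixed error in trace distance. For every state in which $A$ consists of qubits and the conditional information variance is positive, we determine the necessary and sufficient circuit depth up to constant factors. Coming within $O(\log n)$ qubits of the optimum over all unitaries takes depth $\sqrt{n\log n}$ on a line, $(\log n)^{3/4}$ in the plane, and $(\log n)^{1/D}$ for $D\geq 3$. More generally, we find the optimal depth for every loss from a large multiple of $\log n$ to a small multiple of $n$ qubits. The upper bounds use Clifford circuits, and the lower bounds hold for arbitrary gates. As an application, the second-order hashing bound for entanglement distillation is attained with a circuit of depth $O((\log n)^{3/4})$ in the plane on Alice's side and an unrestricted decoder on Bob's.
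\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Decoupling removes the correlation between a system $A$ and its environment $E$ by scrambling $A$ and discarding a part of it. It is the common step in the achievability proofs for state merging, entanglement distillation and quantum channel coding \cite{HOW07,DBWR14}, and it models the release of information by chaotic dynamics \cite{HP07}. Shen, Gao and Cheng \cite{SGC24} found its second-order rate in trace distance. If $A$ has $q$ qubits, a Haar-random unitary applied to $\rho_{AE}^{\otimes n}$ lets Alice keep $k_n+O(\log n)$ qubits at error $\eps$, where
\begin{equation}\label{eq:kn}
k_n:=\frac n2\big(q+H(A|E)_\rho\big)+\frac12\sqrt{nV(A|E)_\rho}\,\Phi^{-1}(\eps).
\end{equation}
An exact unitary $2$-design does equally well, but it must spread a local operator over the whole system. With local interactions in $D$ dimensions, this takes time of order $n^{1/D}$ at least. We ask how much time the rate \eqref{eq:kn} itself requires.

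Place one copy of $A$ on each site of $\Lambda=\{1,\dots,L\}^D$, so that $n=L^D$. A \emph{circuit of depth $t$} is a product of $t$ layers, each consisting of arbitrary unitaries on disjoint sites or pairs of neighboring sites. There are no ancillas. After the circuit $U$, Alice keeps any set $C$ of her $qn$ qubits, and her error is
\[
\Delta(U,C):=\frac12\Big\|\Tr_{C^{\mathrm c}}\big[U\rho_{AE}^{\otimes n}U^\dagger\big]-\pi_C\otimes\rho_E^{\otimes n}\Big\|_1 ,
\]
where $\pi_C$ is maximally mixed. The \emph{decoupling depth} at gap $\delta$ is
\begin{equation}\label{eq:depth}
t^\eps_D(n,\delta):=\min\big\{t:\ \Delta(U,C)\leq\eps\text{ for some $U$ of depth $t$ and some $C$ of at least $k_n-\delta n$ qubits}\big\}.
\end{equation}
Both $U$ and $C$ may be tailored to the state.

Our main result determines this quantity whenever $V(A|E)_\rho>0$. Put $\theta:=\delta\sqrt n$ and
\begin{equation}\label{eq:T}
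T_D(n,\delta):=
\begin{cases}
\sqrt{n\log(2+1/\theta)} & D=1,\ \theta\leq1,\\
\delta^{-1}\log(2+\theta) & D=1,\ \theta>1,\\
(\log n)^{1/2}+(\log(1/\delta))^{3/4} & D=2,\\
(\log n)^{1/D} & D\geq3.
\end{cases}
\end{equation}
We prove that $t_D^\eps(n,\delta)$ equals $T_D(n,\delta)$ up to constant factors, uniformly for $\delta$ between a large multiple of $(\log n)/n$ and a small constant. The three geometries behave differently. On a line, the second-order rate is attained if and only if the depth grows faster than $\sqrt n$. For $D\geq3$, the whole expansion \eqref{eq:kn} costs only a constant factor more depth than the first-order rate. In the plane it is more expensive than a fixed small gap, but only by a factor $(\log n)^{1/4}$.

The exponents come from a transport problem. Each copy carries a random amount of conditional entropy, while the positions of the kept qubits are fixed in advance. A circuit of depth $t$ can move entropy over distance $t$. Decoupling therefore resembles matching random points to a grid so that the longest edge is short. The optimal length in that problem is $(\log n)^{3/4}$ in the plane \cite{LS89} and $(\log n)^{1/D}$ for $D\geq 3$ \cite{SY91}.

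The main obstacle to this picture is that the conditional entropy of one copy is not the outcome of a measurement on $AE$. The transport problem has one constraint for each region of the lattice, and these exponentially many constraints have to be imposed on a quantum state at once. We do so with a typical set that obeys an area law: across the boundary of any region it splits into few product sets (Lemma~\ref{lemm:area}).

As an application, the same circuits distill entanglement at the second-order hashing rate, and they give quantum codes with shallow encoders at that rate. In this application the decoder is unrestricted.

We close this section with a discussion of related work. Section~\ref{sec:notation} fixes notation and collects known tools. Section~\ref{sec:main} states the main theorem, whose achievability and converse parts are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. Section~\ref{sec:distill} treats entanglement distillation, and Section~\ref{sec:concl} lists open questions.

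\subsection{Comparison with existing results}

The bounds in \cite{SGC24} concern the average error over the Haar measure. Later work sharpened the one-shot achievability bound \cite{RT26} and determined error exponents \cite{BCY26,CGLQ26}, again with globally random unitaries. For privacy amplification, \cite{RT26} also gives a second-order converse for every hash function. Our converse contains the corresponding statement for decoupling with every unitary.

Brown and Fawzi \cite{BF15} proved decoupling by random circuits of depth $O(\log^3n)$, and exact $2$-designs have nearly linear size \cite{CLLW16}. Both results use gates between arbitrary pairs of qubits. Approximate designs exist in logarithmic depth on a line \cite{SHH25}, but at that depth their accuracy is too low to imply decoupling of linearly many qubits. Liu, Du, Liu and Ma \cite{LDLM26} proved decoupling theorems directly for one-dimensional circuits, and reached the first-order hashing bound at depth $\omega(\log n)$; see also \cite{KH26}. They also proved a depth lower bound $\Omega((\log n)^{1/D})$ for constant-rate codes against depolarizing noise. These one-dimensional results do not reach the second-order term. Nor does applying \cite{SGC24} to disjoint blocks, since a block of $s$ sites then loses at least order $\sqrt s$ qubits.

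The closest work in spirit is that of Gullans, Krastanov, Huse, Jiang and Flammia \cite{GKH21}, who studied random Clifford encoders for the erasure channel by numerics and an Imry--Ma argument. On a line they found depth $\delta^{-1}\log n$ below the threshold and $\sqrt n$ at the threshold. For $D\geq2$ they predicted depth $\log n$ at the threshold, and they identified $D=2$ as the marginal case. They also observed that block encoders with ancillas work below the threshold at depth $(\log n)^{1/D}$. The idea that spatial fluctuations of entropy govern the depth is theirs. Theorem~\ref{theo:main} is rigorous, covers general states, and optimizes over all circuits. Its depth for $D\geq 2$ is smaller than the one predicted for random circuits, about which we make no claim.

Several tools are borrowed. The planar exponent $3/4$ is due to Leighton and Shor \cite{LS89}; we use the Gaussian form stated by Ding and Wirth \cite{DW23}, who trace it to Talagrand \cite{Tal14}. Circuits with two layers of random blocks appear in \cite{SHH25,LDLM26}, and sums over cuts in second-moment calculations appear in \cite{HNQ16}. Splitting the error by subsystems before estimating it is an idea of \cite{CW24,CGB23}. Charging the atypical part of the state only once, which gives the right coefficient of $\sqrt n$, follows \cite{SGC24}. The proof of the area law adapts the least action principle \cite{FLP10} and the burning test \cite{Dha90} for sandpiles.

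\section{Notation and Information-Theoretic Quantities}\label{sec:notation}

All systems are finite-dimensional, $\log$ has base $2$, and $[N]:=\{1,\dots,N\}$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity, and $\Phi$ for the standard normal distribution function. Inverses are taken on the support. For a family of numbers $(y_i)$ we write $y(S):=\sum_{i\in S}y_i$. For finite $S\subset\mathbb Z^D$, the set of edges of $\mathbb Z^D$ with exactly one end in $S$ is $\partial_\infty S$.

The letters $c$ and $K$ denote positive constants that depend only on $\rho_{AE}$, $\eps$ and $D$, and may change from line to line. Numbered constants stay fixed. Throughout, $n$ exceeds a threshold that depends only on the same data.

We abbreviate the conditional entropy and the conditional information variance \cite{TH13,Li14} by
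\begin{align*}
H&:=H(A|E)_\rho=-\Tr\big[\rho_{AE}(\log\rho_{AE}-\log\rho_E)\big],\\
V&:=V(A|E)_\rho=\Tr\big[\rho_{AE}(\log\rho_{AE}-\log\rho_E)^2\big]-H^2 .
\end{align*}
If $\rho_{ABE}$ is pure, then $H(A|B)_\rho=-H$ and $V(A|B)_\rho=V$. Since $H=q$ forces $\rho_{AE}=\pi_A\otimes\rho_E$, this duality shows that $V>0$ implies $|H|<q$.

Let $\rho_{AE}=\sum_{\lambda>0}\lambda\Pi_\lambda$ and $\rho_E=\sum_{\mu>0}\mu Q_\mu$ be spectral decompositions. The Nussbaum--Szko{\l}a distribution \cite{NS09} gives the pair $(\lambda,\mu)$ the probability $\lambda\Tr[\Pi_\lambda Q_\mu]$. Let $\cX$ be its support. We draw independent pairs $x_i=(\lambda_i,\mu_i)$ for $i\in\Lambda$ and put
\[
Z_i:=\log(\lambda_i/\mu_i),\qquad W_i:=Z_i+H .
\]
The $W_i$ are bounded and have mean $0$ and variance $V$. A string of $s$ pairs has at most $(s+1)^{|\cX|}$ possible types (empirical distributions). For a set $S$ of sites and a function $f:\cX^S\to\{0,1\}$, define operators on $A_SE_S$ by
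\[
G_f:=\sum_{x\in\cX^S}f(x)\bigotimes_{i\in S}\sqrt{\lambda_i}\,Q_{\mu_i}\Pi_{\lambda_i},\qquad X_f:=G_f\,(\rho_{AE}^{\otimes S})^{1/2}.
\]

\begin{lemm}[Truncated square roots]\label{lemm:NS}
We have $G_1=(\rho_{AE}^{\otimes S})^{1/2}$ and
\[
\Tr[G_f^\dagger G_{f'}]=\E[ff'],\qquad \|X_f\|_1\leq1,\qquad \big\|(\rho_E^{\otimes S})^{-1/2}X_f\big\|_2^2=\E\big[f\,2^{Z(S)}\big].
\]
\end{lemm}
\begin{proof}
The operators $Q_\mu\Pi_\lambda$ are orthogonal in the Hilbert--Schmidt inner product, have squared norms $\Tr[\Pi_\lambda Q_\mu]$, and satisfy $\sum_\mu Q_\mu\Pi_\lambda=\Pi_\lambda$. This gives the identities. The inequality is $\|X_f\|_1\leq\|G_f\|_2\|G_1\|_2$.
\end{proof}

Besides Hoeffding's inequality, its maximal form and Gaussian concentration, we use the following known results.

\begin{lemm}[Normal approximation; see \cite{CGS11}]\label{lemm:CLT}
Let $Y$ be a sum of $s$ independent copies of a bounded centered variable with variance $\sigma^2>0$. With $K$ depending only on the law of that variable, $\sup_y|\Pr[Y\leq y\sigma\sqrt s]-\Phi(y)|\leq K/\sqrt s$. Moreover, $Y$ can be coupled with a standard Gaussian $\mathsf g$ so that $\E|Y-\sigma\sqrt s\,\mathsf g|\leq K$.
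\end{lemm}

\begin{lemm}[Planar discrepancy {\cite[Theorem~1.6]{DW23}}]\label{lemm:DW}
Let $(\mathsf g_v)_{v\in\mathbb Z^2}$ be independent standard Gaussians. Let $\mathcal S_R$ be the maximum of $\mathsf g(S)/|\partial_\infty S|$ over connected sets $S\subset\{-R,\dots,R\}^2$ that contain the origin. There are absolute constants $c,K>0$ such that, for all $R\geq3$,
\[
c(\log R)^{3/4}\leq\E\,\mathcal S_R\leq K(\log R)^{3/4}.
\]
\end{lemm}
Since $\sqrt{|S|}\leq|\partial_\infty S|$, the variable $\mathcal S_R$ is a $1$-Lipschitz function of $(\mathsf g_v)$, so Gaussian concentration applies to it.

\begin{lemm}[Transience {\cite[Chapter~2]{LP16}}]\label{lemm:flow}
For $D\geq3$ there is a square-summable antisymmetric function $\vartheta$ on the oriented edges of $\mathbb Z^D$ whose net outflow is $1$ at the origin and $0$ at every other vertex.
\end{lemm}

\begin{lemm}[Circuit synthesis \cite{KMS07,ACG94}]\label{lemm:synth}
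For $M\in\mathrm{GL}_a(\mathbb F_2)$, the unitary $|y\rangle\mapsto|My\rangle$ on a line of $a$ qubits has a nearest-neighbor CNOT circuit of depth $O(a)$. Every permutation of an $a_1\times\dots\times a_D$ array of qubits has a nearest-neighbor swap circuit of depth $O_D(a_1+\dots+a_D)$.
\end{lemm}
To apply this lemma, we line up the $q$ qubits of each site along the first axis. One layer of nearest-neighbor gates in the resulting array is a circuit of depth at most $2D+1$ on $\Lambda$.

\section{Quantum Decoupling with Local Circuits}\label{sec:main}

Our main result is a two-sided bound on the decoupling depth \eqref{eq:depth}.

\begin{theo}\label{theo:main}
Let $D\geq1$ and $0<\eps<1$. Let $\rho_{AE}$ be a state in which $A$ consists of $q$ qubits and $V(A|E)_\rho>0$. There are constants $c,K,K_0,\delta_0>0$ such that, for all sufficiently large $n=L^D$ and all $\delta$ with $K_0(\log n)/n\leq\delta\leq\delta_0$,
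\[
c\,T_D(n,\delta)\ \leq\ t_D^\eps(n,\delta)\ \leq\ K\,T_D(n,\delta),
\]
where $T_D$ is given by \eqref{eq:T}. The upper bound is attained by a Clifford circuit. Moreover, if $U$ is any unitary on $A^n$ and $\Delta(U,C)\leq\eps$, then $C$ has at most $k_n+K\log n$ qubits.
\end{theo}

The lower bounds extend to random circuits, because an ensemble with average error at most $\eps$ has a member with error at most $\eps$. The next statement follows by taking $\delta$ equal to $K_0(\log n)/n$, to $\theta/\sqrt n$ with $\theta$ fixed, to $n^{-1/10}$, and to $\delta_0$.

\begin{prop}[Second-order asymptotics at limited depth]
Under the assumptions of Theorem~\ref{theo:main}, let $k(t_n)$ be the largest number of qubits that can be kept at error $\eps$ with a circuit of depth $t_n$.
\begin{enumerate}
\item For $D=1$, we have $k(t_n)=k_n+o(\sqrt n)$ if and only if $t_n/\sqrt n\to\infty$. If $t_n\geq K\sqrt{n\log n}$, then $k(t_n)=k_n+O(\log n)$.
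\item For $D=2$, depth $t_n\geq K(\log n)^{3/4}$ gives $k(t_n)=k_n+O(\log n)$, while depth $t_n\leq c(\log n)^{3/4}$ gives $k(t_n)\leq k_n-n^{9/10}$ for large $n$.
\item For $D\geq3$, depth $t_n\geq K(\log n)^{1/D}$ gives $k(t_n)=k_n+O(\log n)$, while depth $t_n\leq c(\log n)^{1/D}$ gives $k(t_n)\leq k_n-\delta_0n$ for large $n$.
\end{enumerate}
\end{prop}

\section{Proof of Achievability Bound}\label{sec:ach}

We begin with the circuit. Call a random Clifford unitary $U$ on $m$ qubits a \emph{scrambler} if
\begin{equation}\label{eq:scr}
\Pr[UPU^\dagger=\pm P']\leq(1+258\cdot4^{-m})\,4^{-m}
\end{equation}
for all non-identity Pauli strings $P,P'$. Lemma~\ref{lemm:scr} below constructs scramblers on a box in depth proportional to its side length.

\begin{defn}[Block circuit]\label{defn:circuit}
Let $\alpha:=(q-|H|)/(4q)$. The parameters are a large integer $b\leq L$ and a number $d$ with $\alpha\leq d/(qn)\leq1-\alpha$.

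Cut $[L]$ into intervals with lengths in $[b,2b]$. Their products are the \emph{blocks}. The blocks form a grid graph $\cB$, and $\partial S$ denotes the edge boundary of $S\subset\cB$ in this graph. Block $v$ has $s_v$ sites and $m_v=qs_v$ qubits. Put $r:=\lfloor\alpha b^D/(4D+2)\rfloor$. The random circuit $U$ has three stages.
\begin{enumerate}
\item Apply independent scramblers to the blocks.
\item Let each pair of adjacent blocks exchange $r$ qubits, using disjoint qubits for different pairs.
\item Apply new independent scramblers to the blocks.
\end{enumerate}
It is followed by a channel $\cT$ that discards $d_v$ qubits of block $v$, where $\sum_vd_v=d$. In the \emph{measured variant}, used only in Section~\ref{sec:distill}, $\cT$ instead measures $2d_v$ qubits of block $v$ in the computational basis and retains the outcomes. The total number of qubits affected, $d$ or $2d$, must be an integer that is at most $qn$. To distribute them, order the blocks along a Hamiltonian path of $\cB$, and give each initial segment of the path its share in proportion to its number of sites, rounded down.
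\end{defn}

By Lemmas~\ref{lemm:synth} and~\ref{lemm:scr}, $U$ has depth at most $Kb$; the second stage consists of $2D$ rounds of permutations inside disjoint pairs of adjacent blocks. The choice of $r$ and the rounding rule give
\begin{equation}\label{eq:dv}
(2D+1)r\leq d_v\leq m_v-(2D+1)r,\qquad |d(S)-d\,s(S)/n|\leq|\partial S| .
\end{equation}
For the second bound, note that rounding errors arise only at edges of the path that leave $S$.

For $S\subset\cB$, let $Z(S)$ and $W(S)$ be sums over all sites in these blocks. Define the \emph{charge} of a block and the \emph{drift} by
\[
\xi_v:=Z(v)+m_v-2d_v,\qquad \zeta:=q-H-2d/n .
\]
Then
\begin{equation}\label{eq:xi}
|\xi(S)-W(S)-\zeta s(S)|\leq2|\partial S| .
\end{equation}
Let $\gamma:=K_1\log n$, where $K_1\geq1$ is fixed in Lemma~\ref{lemm:cut}, and put
\[
g:=\one\{\xi(\cB)\leq-\gamma\},\qquad
\beta:=\Pr\big[\xi(\cB)\leq0\text{ and }\xi(S)>r|\partial S|\text{ for some }S\subset\cB\big].
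\]
Finally, let $C$ be the output system of $\cT$ and set $\cN(Y):=\cT(UYU^\dagger)-\pi_C\otimes\Tr_{A^n}Y$. As a difference of two channels, this map satisfies $\|\cN(Y)\|_1\leq2\|Y\|_1$ for every operator $Y$.

\begin{proof}[Proof of achievability in Theorem~\ref{theo:main}]
Take $d=qn-\lceil k_n-\delta n\rceil$, which is admissible if $\delta_0$ is small. Then
\[
\zeta n\leq\sqrt{nV}\,\Phi^{-1}(\eps)-2\delta n+2 .
\]
In particular, $\zeta\leq-\delta$ whenever $\theta\geq\theta_0:=\sqrt V|\Phi^{-1}(\eps)|+2$. Take $b=\lceil K_2T_D(n,\delta)\rceil$, which is $o(L)$. We use two estimates, proved afterwards. By Lemma~\ref{lemm:beta}, for any $c_1>0$ we can choose $K_2$ so that $r\geq\gamma$ and $\beta\leq c_1\min(\theta,1)^8$. By Lemma~\ref{lemm:cut},
\begin{equation}\label{eq:cut}
\E_U\big\|\cN(G_gG_h^\dagger)\big\|_1\leq2\sqrt\beta+n^{-2}\qquad\text{for }h\in\{1,g\}.
\end{equation}

Since $G_{1-g}=G_1-G_g$, we have
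\[
\rho_{AE}^{\otimes n}=G_{1-g}G_{1-g}^\dagger+G_gG_1^\dagger+G_1G_g^\dagger-G_gG_g^\dagger .
\]
The first term is positive and has trace $\Pr[g=0]$. Hence
\[
\E_U\Delta(U,C)\leq\Pr[g=0]+3\sqrt\beta+2n^{-2}.
\]
Let $K_0:=K_1+1$, so that $\delta n\geq\gamma+2$. As $\xi(\cB)=W(\Lambda)+\zeta n$, Lemma~\ref{lemm:CLT} gives
\[
\Pr[g=0]\leq\Phi\big(\Phi^{-1}(\eps)-\theta/\sqrt V\big)+K/\sqrt n\leq\eps-c_2\min(\theta,1)+K/\sqrt n .
\]
Choose $c_1$ with $3\sqrt{c_1}\leq c_2/2$. Because $\theta\geq(\log n)/\sqrt n$, the average error is at most $\eps$ for large $n$. Some realization of $U$ therefore has error at most $\eps$, and its depth is at most $KT_D(n,\delta)$.
\end{proof}

The proof of \eqref{eq:cut} rests on the next lemma. It approximates the set of charges that satisfy all cut constraints by a set with little correlation across any cut.

\begin{lemm}[Area law]\label{lemm:area}
Let $\cB$ be a graph with $N$ vertices and degrees at most $2D$, and let $r$ be a positive integer. There is a set $\cG\subset\mathbb R^{\cB}$ with the following properties.
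\begin{enumerate}
\item[(a)] If $\xi(S)\leq r|\partial S|$ for all $S\subset\cB$, then $\xi\in\cG$.
\item[(b)] If $\xi\in\cG$, then $\xi(S)\leq r|\partial S|+1$ for all $S\subset\cB$.
\item[(c)] For every $S\subset\cB$, the set $\cG$ is a disjoint union of at most $(2DN^3r+N)^{2|\partial S|}$ sets of the form $\cG'\times\cG''$, with $\cG'\subset\mathbb R^S$ and $\cG''\subset\mathbb R^{\cB\setminus S}$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\kappa:=1/(2DN)$ and $[y]_r:=\max(-r,\min(y,r))$. A \emph{potential} is a function $u:\cB\to\{0,\kappa,2\kappa,\dots\}$. Its \emph{excess} at $v$ is
\[
e_v(u):=\xi_v-\sum_{w\sim v}[u_v-u_w]_r .
\]
The excess is nonincreasing in $u_v$ and nondecreasing in the other coordinates. Call $v$ \emph{stable} if $e_v(u)\leq1/N$, and call $u$ \emph{stabilizing} if every vertex is stable. Let $\cG$ be the set of those $\xi$ that have a stabilizing potential. Summing the excess over $S$ cancels the edges inside $S$, which proves (b).

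For (a), start from $u=0$ and, as long as some vertex is unstable, raise its potential by $\kappa$. This lowers its excess by at most $2D\kappa=1/N$ and lowers no other excess. So a vertex has positive excess at all times after it is first raised. Suppose the process never stops, and let $S$ be the set of vertices raised infinitely often. Eventually $u_v-u_w\geq r$ on every edge from $v\in S$ to $w\notin S$. Then $0<\sum_{v\in S}e_v(u)=\xi(S)-r|\partial S|$, a contradiction.

For (c) we show that membership in $\cG$ has a unique certificate that can be checked locally. Let $\xi\in\cG$. By monotonicity, the pointwise minimum of two stabilizing potentials is stabilizing, so there is a least one, $u^*$. List $0$ and the values of $u^*$ in increasing order. If two consecutive entries differed by more than $r$, we could lower all values above the gap by $\kappa$ without changing any excess. Hence $u^*\leq Nr$.

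Given a potential $u$ and a set $T\subset\cB$, call $v\in T$ \emph{loose in $T$} if $u_v>0$ and $v$ is stable under $u-\kappa\one_T$. A vertex that is loose in $T$ is loose in every larger set. Put $T_1:=\cB$, and let $T_{j+1}$ consist of the vertices that are loose in $T_j$. We claim that a stabilizing $u$ equals $u^*$ if and only if $T_{N+1}=\emptyset$.

If $T_{N+1}\neq\emptyset$, the decreasing sequence has become constant at a nonempty set $T$ whose vertices are all loose in $T$. Lowering $u$ on $T$ does not increase the excess outside $T$. So $u-\kappa\one_T$ is a stabilizing potential, and $u\neq u^*$. Conversely, suppose $u\neq u^*$, and let $T$ be the set where $u-u^*$ is largest. For $v\in T$ we have $u_v>0$, and $u':=u-\kappa\one_T$ satisfies $u'_v-u'_w\geq u^*_v-u^*_w$ for all $w$. Thus every vertex of $T$ is loose in $T$, and by induction $T\subset T_j$ for all $j$. This proves the claim.

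Now label each vertex by a pair $(u_v,\tau_v)\in\{0,\kappa,\dots,Nr\}\times[N]$. There are $2DN^3r+N$ possible labels. Call a labeling \emph{valid at $v$} if
\begin{itemize}
\item $v$ is stable under $u$;
\item $v$ is loose in $\{w:\tau_w\geq j\}$ for $1\leq j<\tau_v$, but not for $j=\tau_v$.
\end{itemize}
This condition involves only $\xi_v$ and the labels of $v$ and its neighbors. If a labeling is valid everywhere, induction gives $T_j=\{w:\tau_w\geq j\}$ for all $j$. So $T_{N+1}=\emptyset$, hence $u=u^*$, and $\tau_v=\max\{j:v\in T_j\}$. Conversely, these choices form a valid labeling. Therefore $\xi$ has exactly one valid labeling if $\xi\in\cG$, and none otherwise.

Partition $\cG$ according to the labels at the endpoints of the edges in $\partial S$. Once these labels are fixed, the validity conditions inside and outside $S$ involve disjoint sets of variables. Each part is therefore a product set.
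\end{proof}

\begin{lemm}[Decoupling from cut constraints]\label{lemm:cut}
If $K_1$ is large enough and $r\geq\gamma=K_1\log n$, then \eqref{eq:cut} holds for both variants of Definition~\ref{defn:circuit}.
\end{lemm}

\begin{proof}
\emph{Step 1: Pauli strings.} A Pauli string $P$ on $A^n$ \emph{survives} if $\cT(UPU^\dagger)\neq0$. Let $\mathcal P_S$ be the set of strings that differ from the identity exactly on the blocks in $S$. We claim that
\begin{equation}\label{eq:surv}
\Pr[P\text{ survives}]\leq \mathrm e^3\,4^{-d(S)-r|\partial S|}\qquad(P\in\mathcal P_S).
\end{equation}
Since $m_v\geq\log n$, the first factor in \eqref{eq:scr} is at most $1+1/n$. So after the first stage, the law of the string is at most $\mathrm e$ times the uniform law on all strings supported on the blocks in $S$. Let $j_w$ be the number of qubits in block $w$, after the exchange, that came from $S$. Under the uniform law the restrictions to different blocks are independent, and the restriction to $w$ is the identity with probability $4^{-j_w}$. If it is not the identity, it survives the last scrambler and $\cT$ with probability at most $(1+1/n)4^{-d_w}$. This holds in both variants, because a uniform Pauli survives on a discarded qubit with probability $1/4$ and on a measured qubit with probability $1/2$. Thus
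\[
\Pr[P\text{ survives}]\leq\mathrm e^2\prod_{w\in\cB}\big(4^{-j_w}+4^{-d_w}\big).
\]
We now use \eqref{eq:dv}. If $w\in S$, then $j_w\geq m_w-2Dr\geq d_w+r$. If $w\notin S$, then $j_w$ is $r$ times the number of neighbors of $w$ in $S$, so $j_w\leq d_w-r$. The product is therefore at most $(1+4^{-r})^n4^{-d(S)-r|\partial S|}$, which proves \eqref{eq:surv}.

\emph{Step 2: one region and one product set.} Expand an operator $X$ on $A^nE^n$ in Pauli strings on $A^n$, and let $X^S$ be the part with strings in $\mathcal P_S$. Then $X=\sum_SX^S$ and $\cN(X^\emptyset)=0$. Fix $S\neq\emptyset$ and suppose that $f=f'f''$, where $f'$ depends on the sites in $S$ and $f''$ on the remaining sites. Then $X_f=X_{f'}\otimes X_{f''}$, so
\[
X_f^S=\sum_{P\in\mathcal P_S}2^{-qn}P\otimes Y_P\otimes\Tr_{A_{S^{\mathrm c}}}X_{f''},\qquad Y_P:=\Tr_{A_S}[PX_{f'}].
\]
The last tensor factor has trace norm at most $1$. The map $\cN$ sends $2^{-qn}P$ to $\pm P'/\dim C$ if $P$ survives and to $0$ otherwise. Here $P'$ is a Pauli string on $C$, and distinct survivors give distinct strings. Let $\sigma$ be the product of the states $\rho_E$ over the sites in $S$. The range of $Y_P$ lies in the support of $\sigma$. H\"older's inequality and the orthogonality of Pauli strings give
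\[
\|\cN(X_f^S)\|_1\leq\Big\|(\pi_C\otimes\sigma)^{-1/2}\sum_{P\text{ survives}}\frac{\pm P'}{\dim C}\otimes Y_P\Big\|_2=\Big(\sum_{P\text{ survives}}\|\sigma^{-1/2}Y_P\|_2^2\Big)^{1/2}.
\]
The sum of $\|\sigma^{-1/2}Y_P\|_2^2$ over all strings on $A_S$ equals $2^{m(S)}\|\sigma^{-1/2}X_{f'}\|_2^2$. By Jensen's inequality, \eqref{eq:surv} and Lemma~\ref{lemm:NS},
\begin{equation}\label{eq:rect}
\E_U\|\cN(X_f^S)\|_1\leq\mathrm e^{3/2}\,2^{-r|\partial S|}\Big(\E\big[f'\,2^{\xi(S)}\big]\Big)^{1/2}.
\end{equation}

\emph{Step 3: summing over regions.} Let $\chi:=\one\{\xi\in\cG\}$ with $\cG$ from Lemma~\ref{lemm:area}, and let $\nu:=(n+1)^{|\cX|}$. Consider $f=\chi gf_0$, where $f_0$ is an indicator that depends only on the type of $x$. The function $g$ also depends only on the type. Fix $S\neq\emptyset$, and split $\{f=1\}$ according to the partition in Lemma~\ref{lemm:area}(c) and the type of $x$ on $S$. Since $2DN^3r+N\leq n^5$, this writes $f$ as a sum of at most $\nu n^{10|\partial S|}$ indicators of nonempty product sets. On each of them $\xi(S)\leq r|\partial S|+1$ and $\xi(\cB)\leq-\gamma$. So the right side of \eqref{eq:rect} is at most $7\cdot2^{-r|\partial S|/2}$, and for $S=\cB$ it is at most $7\cdot2^{-\gamma/2}$.

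The graph $\cB$ is connected and has at most $Dn$ edges, and $\partial S$ determines $S$ up to complement. Hence
\begin{equation}\label{eq:sum}
\E_U\|\cN(X_f)\|_1\leq7\nu\Big(2^{-\gamma/2}+2\big[(1+n^{10}2^{-r/2})^{Dn}-1\big]\Big)\leq\frac1{\nu n^2}
\end{equation}
when $K_1$ is large enough.

\emph{Step 4: conclusion.} By Lemma~\ref{lemm:area}(a), $\E[g(1-\chi)]\leq\beta$. Therefore $\|G_{g(1-\chi)}G_h^\dagger\|_1\leq\sqrt\beta$, and this part contributes at most $2\sqrt\beta$ to \eqref{eq:cut}.

It remains to treat $G_{g\chi}G_h^\dagger$. Both choices of $h$ are functions $h(\lambda(x),\mu(x))$ of the products $\lambda(x)=\prod_i\lambda_i$ and $\mu(x)=\prod_i\mu_i$. In terms of the spectral projections $\Pi^{(n)}_\lambda$ of $\rho_{AE}^{\otimes n}$ and $Q^{(n)}_\mu$ of $\rho_E^{\otimes n}$, we thus have $G_h^\dagger=\sum_{\lambda,\mu}h(\lambda,\mu)\sqrt\lambda\,\Pi_\lambda^{(n)}Q^{(n)}_\mu$. Consequently
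\[
G_{g\chi}G_h^\dagger=\sum_\mu X_{f_\mu}Q_\mu^{(n)},\qquad f_\mu(x):=\chi(x)\,g(x)\,h(\lambda(x),\mu).
\]
There are at most $\nu$ terms, and \eqref{eq:sum} applies to each $f_\mu$. Right multiplication by $Q_\mu^{(n)}$ acts only on $E^n$, so it commutes with $\cN$, and it does not increase the trace norm. This part therefore contributes at most $n^{-2}$.
\end{proof}

The next lemma is purely probabilistic. It is where the function $T_D$ appears.

\begin{lemm}[The cut constraints are typical]\label{lemm:beta}
Fix $\theta_0\geq1$ and $c_1>0$. Let $1/n\leq\delta\leq1/2$ and $\theta=\delta\sqrt n$, and assume that $\zeta\leq-\delta$ if $\theta\geq\theta_0$. If $b=\lceil K_2T_D(n,\delta)\rceil$ with a large enough constant $K_2$, then $r\geq\gamma$ and $\beta\leq c_1\min(\theta,1)^8$ for large $n$.
\end{lemm}

\begin{proof}
In all cases $T_D(n,\delta)^D\geq c\log n$, which gives $r\geq\gamma$. By \eqref{eq:xi}, it suffices to bound the probability that $W(\Lambda)+\zeta n\leq0$ and yet
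\begin{equation}\label{eq:goal}
W(S)+\zeta s(S)\leq\tfrac r2|\partial S|
\end{equation}
fails for some $S\neq\cB$. The constants $c,K$ below do not depend on $K_2$.

\emph{The case $D=1$, $\theta<\theta_0$.} When $W(\Lambda)+\zeta n\leq0$, the left side of \eqref{eq:goal} is at most $W(S)-s(S)W(\Lambda)/n$. This is a signed sum of $|\partial S|$ terms of the form $W([j])-jW(\Lambda)/n$. By the maximal Hoeffding inequality,
\[
\beta\leq\Pr\big[\max_j|W([j])|>r/4\big]\leq2\mathrm e^{-cr^2/n}\leq2(2+1/\theta)^{-cK_2^2}.
\]

\emph{The case $D=1$, $\theta\geq\theta_0$.} The set $S$ is a union of at most $|\partial S|$ intervals. So it suffices that $W((i,j])-\delta(j-i)\leq r/2$ for all $0\leq i<j\leq n$. Let $i_0\leq i$ be the largest multiple of $\lceil\delta^{-2}\rceil$ not exceeding $i$. The expression equals
\[
\big[W((i_0,j])-\delta(j-i_0)\big]-W((i_0,i])+\delta(i-i_0).
\]
The last term is at most $1/\delta\leq r/6$. Fix $i_0$. By Hoeffding's lemma, the exponential of $c\delta$ times the first term is a supermartingale in $j$. Hence the first term ever exceeds $r/6$ with probability at most $\mathrm e^{-c\delta r}$. The second term exceeds $r/6$ for some admissible $i$ with probability at most $\mathrm e^{-c\delta^2r^2}$. There are at most $\theta^2+1$ values of $i_0$, and $\delta r\geq cK_2\log(2+\theta)$. So $\beta\leq c_1$ for large $K_2$.

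\emph{The case $D\geq2$.} Partition $\cB$ into boxes $\Omega$ whose side lengths, counted in blocks, lie in $[R,2R]$. If $D=2$ and $\delta\geq n^{-1/4}$, take $R=\lceil1/\delta\rceil$. Otherwise take the single box $\Omega=\cB$, with $R$ its side length. For $D=2$ we have $\log R\leq2\log(1/\delta)$ either way. We claim that, with probability at least $1-n^{-5}$, every box satisfies
\begin{equation}\label{eq:Gamma}
\Gamma_\Omega:=\max_{\emptyset\neq S\subset\Omega}\frac{|W(S)|}{|\partial_\infty S|}\leq K\big(b\,T_D(n,\delta)\big)^{D/2}.
\end{equation}

For $D\geq3$, put $J_e:=\sum_{v\in\cB}W(v)\vartheta(e-v)$, with $\vartheta$ from Lemma~\ref{lemm:flow}. Then $W(S)$ is the sum of $J_e$ over the edges leaving $S$ in $\mathbb Z^D$. Each $J_e$ is a linear combination of the $W_i$ whose squared coefficients sum to at most $Kb^D$. Hoeffding's inequality and a union bound over at most $2Dn$ edges give \eqref{eq:Gamma}.

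For $D=2$ it is enough to consider connected sets, since $W$ and $|\partial_\infty\cdot|$ are both additive over connected components. Let $\Gamma_v$ be the maximum of $W(S)/|\partial_\infty S|$ over connected $S\subset\Omega$ containing $v$. It is a convex function of the independent variables $W(w)$, $w\in\Omega$. In the convex order, a centered variable bounded by $z$ is dominated by $z$ times a random sign, and hence by $z\sqrt{\pi/2}\,\mathsf g$. So $W(w)$ is dominated by $Kb\,\mathsf g_w$. Lemma~\ref{lemm:DW} and Gaussian concentration now give, for $y>0$,
\[
\E\,\mathrm e^{y\Gamma_v}\leq\E\,\mathrm e^{yKb\,\mathcal S_{2R}}\leq\exp\big(Kyb(\log R)^{3/4}+Ky^2b^2\big).
\]
Thus $\Gamma_v\leq Kb((\log R)^{3/4}+\sqrt{\log n})$ except with probability $n^{-7}$. The same holds for $-W$, and a union bound over $v$ gives \eqref{eq:Gamma}.

Next let $\partial_\Omega S$ be the edge boundary of $S\subset\Omega$ inside $\Omega$. We show that
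\begin{equation}\label{eq:centered}
\Big|W(S)-\frac{s(S)}{s(\Omega)}W(\Omega)\Big|\leq K\Gamma_\Omega|\partial_\Omega S| .
\end{equation}
Neither side changes if $S$ is replaced by $\Omega\setminus S$, so assume $|S|\leq|\Omega|/2$. Join each ordered pair of blocks of $\Omega$ by the path that corrects one coordinate at a time. Each edge lies on at most $KR|\Omega|$ of these paths, whence $|S|/R\leq K|\partial_\Omega S|$. An axis-parallel line of $\Omega$ with an end in $S$ either lies in $S$ or contains an edge of $\partial_\Omega S$. So $|\partial_\infty S|\leq3|\partial_\Omega S|+2D|S|/R\leq K|\partial_\Omega S|$. Finally, $s(S)/s(\Omega)\leq2^D|S|/|\Omega|$ and $|W(\Omega)|\leq2D\Gamma_\Omega|\Omega|/R$. Together these bounds prove \eqref{eq:centered}.

If there is a single box, then $W(\Omega)+\zeta s(\Omega)\leq0$ on the event under consideration. If $D=2$ and $\delta\geq n^{-1/4}$, then $\zeta\leq-\delta$ and $s(\Omega)\geq b^2/\delta^2$. By Hoeffding's inequality, the same bound then holds for all boxes except with probability $n\mathrm e^{-cb^2}\leq n^{-5}$. Applying \eqref{eq:centered} to each $S\cap\Omega$ and summing gives
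\[
W(S)+\zeta s(S)\leq K\max_\Omega\Gamma_\Omega\,|\partial S|\leq KK_2^{-D/2}b^D|\partial S| .
\]
For large $K_2$ this implies \eqref{eq:goal}. So $\beta\leq2n^{-5}$, which suffices because $\theta^8\geq n^{-4}$.
\end{proof}

It remains to construct the scramblers. The ensemble has to be accurate to an error exponentially small in the volume of the block, while its depth may only be proportional to the side length. We use intersecting codes and their closure under tensor products; see \cite{CZ94} for these codes and \cite{CLLW16} for the use of Pauli mixing.

\begin{lemm}[Scramblers]\label{lemm:scr}
On a box of sites with side lengths in $[b,2b]$, where $b\geq13$, there is a scrambler of depth at most $Kb$ that uses no ancillas.
\end{lemm}

\begin{proof}
Call an $\mathbb F_2$-linear map \emph{intersecting} if the images of any two nonzero vectors have a $1$ in a common position. For $a\geq13$ there are $M_1,\dots,M_6\in\mathrm{GL}_a(\mathbb F_2)$ such that $y\mapsto(M_1y,\dots,M_6y)$ is intersecting. Indeed, a uniformly random invertible matrix sends two distinct nonzero vectors to vectors with disjoint supports with probability at most $3^a/((2^a-1)(2^a-2))\leq2(3/4)^a$, and $4^a2^6(3/4)^{6a}<1$.

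The tensor product of two intersecting maps is intersecting. To see this, view two nonzero images as matrices, and choose a nonzero row in each. These rows have a common position. The two columns at that position are then nonzero, so they have a common position too.

Apply this to the $D$ axes of the array of $m$ qubits. We obtain $6^D$ matrices $M_j\in\mathrm{GL}_m(\mathbb F_2)$ such that $y\mapsto(M_jy)_j$ is intersecting. Each $M_j$ is a tensor product over the axes. So $|y\rangle\mapsto|M_jy\rangle$ can be implemented one axis at a time, in depth $Kb$, by Lemma~\ref{lemm:synth}.

For each $j$ in turn, apply $M_j$, then the gate $\mathrm{diag}(1,\mathrm i)$ on a uniformly random set $p_j\in\mathbb F_2^m$ of qubits, and then $M_j^{-1}$. Label a Pauli string by its bit-flip and phase-flip patterns $(y,z)$. The circuit acts by
\[
(y,z)\mapsto\Big(y,\ z+\sum_jM_j^{\mathsf T}(p_j\circ M_jy)\Big),
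\]
where $\circ$ is the entrywise product. For $y,y'\neq0$, the inner product of the increment with $y'$ is $\sum_jp_j\cdot(M_jy\circ M_jy')$, which is a nonzero linear form in the random bits. So the new $z$ is uniform whenever $y\neq0$, and $z$ is unchanged when $y=0$. Conjugating by Hadamard gates gives the same operation with $y$ and $z$ exchanged. A \emph{round} consists of the first operation followed by an independent copy of the second.

Let $N=2^m$. The rounds define a Markov chain on the $N^2-1$ nonzero pairs, and the uniform law is stationary. From any start, $\Pr[y=0]\leq1/N$ after one round. From a pair with $y\neq0$, one round reaches every pair with $z\neq0$ with probability at least $N^{-2}$. So after two rounds the chain is within $2/N$ of uniform in total variation. After eight rounds it is therefore within $(4/N)^4$. Every transition probability of eight rounds is then at most $(N^2-1)^{-1}+256N^{-4}\leq(1+258N^{-2})N^{-2}$, which is \eqref{eq:scr}.
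\end{proof}

\section{Proof of Converse Bound}\label{sec:conv}

Let $U$ have depth $t$, and suppose $\Delta(U,C)\leq\eps$. In this section $S$ and $\Omega$ are sets of sites. Let $S^\circ$ consist of the sites of $S$ at graph distance more than $t$ from $\Lambda\setminus S$, so that $\Lambda^\circ=\Lambda$. Let $C_S$ be the set of kept qubits on $S^\circ$. The backward light cone of $C_S$ lies in $S$. Hence the output on $C_SE_S$ is obtained from the input on $A_SE_S$ by a unitary on $A_S$ and a partial trace. Let $\Delta_S$ be the trace distance between this output and $\pi_{C_S}\otimes\rho_E^{\otimes S}$. By monotonicity, $\Delta_S\leq\eps$.

Let $j_i$ be the number of qubits kept at site $i$, and put
\[
a_i:=2j_i-q-H,\qquad\Xi(S):=W(S)+a(S)-2q|S\setminus S^\circ| .
\]

\begin{proof}[Proof of converse in Theorem~\ref{theo:main}]
We rely on the following inequality, proved in Lemma~\ref{lemm:conv} below. If $\Omega$ is partitioned into cells $\Omega_1,\dots,\Omega_N$ and $\gamma>0$ is arbitrary, then
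\begin{equation}\label{eq:conv}
\Delta_\Omega\geq\Pr\big[\Xi(S)\geq\gamma\text{ for some union of cells }S\big]-2^{-\gamma}\prod_{l=1}^N(|\Omega_l|+1)^{|\cX|}.
\end{equation}

\emph{Step 1: arbitrary unitaries.} With $\Omega=\Lambda$ as the only cell, \eqref{eq:conv} holds for every unitary. Take $\gamma=(|\cX|+1)\log(n+1)$. If $k$ qubits are kept, then $a(\Lambda)=2k-n(q+H)$, and Lemma~\ref{lemm:CLT} gives
\[
\eps\geq\Phi\big((a(\Lambda)-\gamma)/\sqrt{nV}\big)-K/\sqrt n .
\]
Hence $k\leq k_n+K\log n$.

For the depth bounds we may assume that exactly $\lceil k_n-\delta n\rceil$ qubits are kept, since discarding more qubits does not increase the error. Then
\begin{equation}\label{eq:aL}
a(\Lambda)=\sqrt{nV}\,\Phi^{-1}(\eps)-2\delta n+O(1).
\end{equation}
We also use that $t_D^\eps(n,\delta)$ is nonincreasing in $\delta$.

\emph{Step 2: rare regions.} We claim that there is $\eta_0>0$ with the following property. If $0<\eta\leq\eta_0$ and $a(\Lambda)\geq-\eta n$, and if $\ell\leq L$ is an integer with $\ell\geq t/\eta$ and $\eta^2\ell^D\geq1$, then
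\begin{equation}\label{eq:rare}
\log(n/\ell^D)\leq K\eta^2\ell^D .
\end{equation}

Partition $\Lambda$ into boxes with side lengths in $[\ell,2\ell]$. Let $\Omega$ be one of them and let $s=|\Omega|$. Then $|\Omega\setminus\Omega^\circ|\leq2D\eta s$ and $\eta s\geq\sqrt s\geq1/\eta_0$. Apply \eqref{eq:conv} with one cell and $\gamma=\eta s$. For small $\eta_0$ and $K_3:=4Dq+1$ we get
\[
\Delta_\Omega\geq\Pr[W(\Omega)+a(\Omega)\geq K_3\eta s]-2^{-\eta s/2}.
\]
Since $\Delta_\Omega\leq\eps$ and $\eta^2s\geq1$, Chebyshev's inequality shows that $a(\Omega)\leq K_4\eta s$ for every box. Together with $a(\Lambda)\geq-\eta n$, this implies that the boxes with $a(\Omega)\geq-2\eta s$ cover at least a fraction $1/(K_4+2)$ of the sites. So there are at least $cn/\ell^D$ such boxes.

Divide such a box into $\lfloor\eta^2s\rfloor$ groups of nearly equal size, each with between $\eta^{-2}/2$ and $3\eta^{-2}$ sites. By Lemma~\ref{lemm:CLT}, for small $\eta_0$ the average of $W_i$ over one group exceeds $(K_3+2)\eta$ with probability bounded below by a positive constant. The groups are independent. After decreasing $\eta_0$ once more, we obtain
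\[
\Delta_\Omega\geq \mathrm e^{-K\eta^2s}-2^{-\eta s/2}\geq\tfrac12\mathrm e^{-K\eta^2s}.
\]
The light cones for different boxes are disjoint, so the outputs on the systems $C_\Omega E_\Omega$ form a product state. The Fuchs--van de Graaf inequalities and the multiplicativity of the fidelity give
\[
1-\eps\leq\prod_\Omega(1-\Delta_\Omega^2)^{1/2}\leq\exp\big(-cn\ell^{-D}\mathrm e^{-K\eta^2\ell^D}\big).
\]
This proves \eqref{eq:rare}.

From now on $\delta_0\leq\eta_0/3$. For $D\geq2$, take $\eta=\eta_0$ and $\ell=\lceil(t+1)/\eta_0\rceil$. Either $\ell>L$ or \eqref{eq:rare} applies, and in both cases
\begin{equation}\label{eq:logD}
t\geq c(\log n)^{1/D}.
\end{equation}
This completes the converse for $D\geq3$.

\emph{Step 3: the line.} Suppose first that $\theta\geq\theta_1$, for a large constant $\theta_1$. Take $\eta=3\delta$, so that $a(\Lambda)\geq-\eta n$ by \eqref{eq:aL}, and take $\ell=\lceil\max(t/\eta,\eta^{-2})\rceil$. If $\ell>n$, then $t\geq c\delta n\geq cT_1(n,\delta)$. Otherwise \eqref{eq:rare} says that $y:=\eta^2\ell\geq1$ satisfies $\log(9\theta^2/y)\leq Ky$, so $y\geq c\log\theta$. Since $y\leq\eta t+2$, we get $t\geq c\delta^{-1}\log\theta$ when $\theta_1$ is large. Monotonicity in $\delta$ now gives $t\geq c\sqrt n$ for all $\theta\leq\theta_1$. This settles the case $\theta>1$.

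Let $\theta\leq1$, so that $|a(\Lambda)|\leq K\sqrt n$. Use the two halves $S_1,S_2$ of the line as cells, labeled so that $a(S_1)\geq a(\Lambda)/2$, and take $\gamma=(2|\cX|+1)\log(n+1)$. By \eqref{eq:aL}, Lemma~\ref{lemm:CLT} and $\theta\geq(\log n)/\sqrt n$,
\[
\Pr[\Xi(\Lambda)\geq\gamma]\geq\eps-K\theta .
\]
Put $y:=2qt+K_5\sqrt n$ with $K_5$ large. On the event $\{y\leq W(S_1)\leq2y,\ W(S_2)\leq-3y\}$ we have $\Xi(S_1)\geq\gamma>\Xi(\Lambda)$. By Lemma~\ref{lemm:CLT}, this event has probability at least $\mathrm e^{-Ky^2/n}-K/\sqrt n$. Adding the two probabilities in \eqref{eq:conv} yields $\mathrm e^{-Ky^2/n}\leq K\theta$. Since $t\geq c\sqrt n$, we have $y\leq Kt$, and it follows that $t^2\geq cn\log(2+1/\theta)$.

\emph{Step 4: the plane.} In view of \eqref{eq:logD}, it remains to prove $t\geq c(\log(1/\delta))^{3/4}$. We may assume $\delta\geq n^{-1/2}$, since raising $\delta$ to this value changes $\log(1/\delta)$ by at most a factor $2$. Put $R:=\lfloor\delta^{-1/10}\rfloor$ and $\ell:=R^5$. By decreasing $\delta_0$ we can make $R$ as large as needed. We may also assume $t\leq\ell$. Note that $\sqrt n\leq\delta n\leq nR^{-10}$, so $a(\Lambda)\geq-KnR^{-10}$.

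Tile as much of $\Lambda$ as possible by \emph{patches}, each a $(2R+1)\times(2R+1)$ array of square cells of side $\ell$. The remaining sites form one more cell. The number of patches is $J\geq cnR^{-12}\geq cn^{2/5}$, and there are at most $nR^{-10}$ square cells. With $\gamma:=nR^{-9}$, the subtracted term in \eqref{eq:conv} is at most $2^{-\gamma/2}$. So with probability at least $(1-\eps)/2$, every union of cells has $\Xi<\gamma$.

The numbers $a_i$ are chosen by Alice, and we remove them by symmetrization. Let $(W_i')$ be an independent copy of $(W_i)$. Let $S$ be a union of square cells, and let $|\partial_\infty S|$ be its perimeter in the grid of square cells. A site of $S\setminus S^\circ$, or of the corresponding set for $\Lambda\setminus S$, lies in a $2t\times(\ell+2t)$ rectangle around a cell side on this perimeter. So there are at most $6t\ell|\partial_\infty S|$ such sites. Add the inequality $\Xi(S)<\gamma$ for $W$ to the inequality $\Xi(\Lambda\setminus S)<\gamma$ for $W'$. Using also $\Pr[W'(\Lambda)<-R\sqrt n]\leq V/R^2$, we find that
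\begin{equation}\label{eq:sym}
(W-W')(S)-12qt\ell|\partial_\infty S|\leq2\gamma-a(\Lambda)-W'(\Lambda)\leq4nR^{-9}\qquad\text{for all such }S,
\end{equation}
with probability at least $(1-\eps)^2/4-V/R^2$.

By Lemma~\ref{lemm:CLT}, couple the sum of $W-W'$ over each square cell $v$ with $\sqrt{2V}\,\ell\,\mathsf g_v$, where the $\mathsf g_v$ are independent standard Gaussians. The absolute errors have total expectation at most $KnR^{-10}$. Their total is therefore at most $nR^{-9}$ with probability at least $1-K/R$.

By Lemma~\ref{lemm:DW} and concentration, each patch contains, with probability at least $3/4$, a nonempty set $S'$ of cells with $\mathsf g(S')\geq c_3(\log R)^{3/4}|\partial_\infty S'|$. These events are independent. So at least $J/2$ of them occur, except with probability $\mathrm e^{-cJ}$. Let $S$ be the union of the sets $S'$, one from each such patch. Suppose that $12qt\leq\sqrt{2V}c_3(\log R)^{3/4}-1$. Since $|\partial_\infty S|\leq\sum_{S'}|\partial_\infty S'|$, the left side of \eqref{eq:sym} is at least
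\[
\ell\sum_{S'}|\partial_\infty S'|-nR^{-9}\geq2\ell J-nR^{-9}\geq cnR^{-7}-nR^{-9}.
\]
For large $R$ and $n$ all these events occur together with positive probability, which contradicts \eqref{eq:sym}. Hence $t\geq c(\log R)^{3/4}\geq c(\log(1/\delta))^{3/4}$.
\end{proof}

\begin{lemm}[Converse for many regions at once]\label{lemm:conv}
Inequality \eqref{eq:conv} holds for every circuit of depth $t$. If $\Omega=\Lambda$ is the only cell, it holds for every unitary.
\end{lemm}

\begin{proof}
We work on $A_\Omega E_\Omega$, and we write $U$ for the unitary on $A_\Omega$ that produces $C_\Omega$. Let $\tau:=\pi_{C_\Omega}\otimes\rho_E^{\otimes\Omega}$. The \emph{record} $y$ of $x\in\cX^\Omega$ lists the products $\prod\lambda_i$ and $\prod\mu_i$ over each cell. There are at most $\prod_l(|\Omega_l|+1)^{|\cX|}$ records. Call a record \emph{bad} if $\Xi(S)\geq\gamma$ for some union of cells $S$; this depends only on the record. Write $G_y$ for the operator of Lemma~\ref{lemm:NS} associated with the indicator of the record $y$.

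Fix a bad $y$ and a set $S$ that makes it bad. Let $\lambda_S$ and $\mu_S$ be the products over $S$, and let $k_S$ be the number of qubits in $C_S$. The definition of $\Xi$ gives
\[
\log(\lambda_S/\mu_S)+2k_S-q|S|\geq\Xi(S)\geq\gamma .
\]
The operator $G_y$ is a tensor product over cells. Its factor on $S$ is $\sqrt{\lambda_S}\,Q\Pi$. Here $\Pi$ projects into the $\lambda_S$-eigenspace of $\rho_{AE}^{\otimes S}$, and $Q$ projects into the $\mu_S$-eigenspace of $\rho_E^{\otimes S}$. In particular, this factor has rank at most $1/\lambda_S$. Let $Q'$ be the analogous projection on $E_{\Omega\setminus S}$.

Let $\omega_y$ be the output on $C_\Omega E_\Omega$ for the input $G_yG_y^\dagger$. Its marginal on $C_SE_S$ is obtained from the factor on $S$ by a unitary on $A_S$ and a trace over $q|S|-k_S$ qubits. So the support $\mathcal R$ of this marginal has dimension at most $2^{q|S|-k_S}/\lambda_S$ and lies in the range of $Q$. Therefore $\omega_y$ is supported on
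\[
\mathcal L_y:=\mathcal R\otimes(C_\Omega\setminus C_S)\otimes\operatorname{ran}Q' .
\]
This subspace lies in an eigenspace of $\tau$. Its weight under $\tau$ is at most
\[
2^{-k_S}\mu_S\dim\mathcal R\leq2^{q|S|-2k_S}\mu_S/\lambda_S\leq2^{-\gamma}.
\]

Let $P$ project onto the span of the subspaces $\mathcal L_y$ over all bad records. Within one eigenspace of $\tau$, weight is proportional to dimension, and dimension is subadditive. Hence
\[
\Tr[P\tau]\leq2^{-\gamma}\prod_l(|\Omega_l|+1)^{|\cX|}.
\]
The projection $\widetilde P:=U^\dagger(P\otimes\one)U$ satisfies $\widetilde PG_y=G_y$ for every bad $y$. So it also fixes $G:=\sum_{y\text{ bad}}G_y$. If $p$ is the probability of a bad record, Lemma~\ref{lemm:NS} gives
\[
p=\Tr[G^\dagger G_1]=\Tr[G^\dagger\widetilde PG_1]\leq\sqrt p\,\big(\Tr[\widetilde P\rho_{AE}^{\otimes\Omega}]\big)^{1/2}.
\]
Thus the test $P$ accepts the actual output with probability at least $p$, and $\Delta_\Omega\geq p-\Tr[P\tau]$.
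\end{proof}

\section{Application: Entanglement Distillation}\label{sec:distill}

Alice and Bob share $\rho_{AB}^{\otimes n}$, with Alice's systems placed on $\Lambda$, and they wish to obtain maximally entangled qubit pairs by one-way communication. The measured variant of Definition~\ref{defn:circuit} gives a protocol in which Alice's part is shallow.

\begin{theo}\label{theo:ED}
Let $0<\eps<1$. Let $\rho_{AB}$ be a state in which $A$ consists of qubits, $H(A|B)_\rho<0$ and $V(A|B)_\rho>0$. For large $n=L^D$, Alice and Bob can distill
\[
k=-nH(A|B)_\rho+\sqrt{nV(A|B)_\rho}\,\Phi^{-1}(2\eps-\eps^2)-O(\log n)
\]
maximally entangled qubit pairs with fidelity at least $1-\eps$ in the following way. Alice applies a Clifford circuit on $\Lambda$, measures all but $k$ qubits in the computational basis, and sends the outcomes to Bob, who applies a channel. The depth of her circuit is $O(\sqrt{n\log n})$ for $D=1$, $O((\log n)^{3/4})$ for $D=2$, and $O((\log n)^{1/D})$ for $D\geq3$.
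\end{theo}

\begin{remark}
Without a depth restriction, this rate is known \cite{WTB17,FWTD19}. The decoupling argument in \cite{SGC24} gives the smaller coefficient $\Phi^{-1}(\eps)$, because it converts the whole error from trace distance to fidelity. We convert only a vanishing part of the error.
\end{remark}

\begin{remark}
If $\rho_{AB}$ is the Choi state of a channel, Alice's outcomes are uniformly distributed. Conditioning on an outcome $z$ amounts to encoding $k$ qubits by appending $|z\rangle$ and applying the transposed circuit $U^{\mathsf T}$, which has the same depth. The best $z$ gives a stabilizer code that transmits half of $k$ maximally entangled pairs with fidelity at least $1-\eps$. For the qubit erasure channel with erasure probability $0<p<1/2$, this yields
\[
k=n(1-2p)+2\sqrt{np(1-p)}\,\Phi^{-1}(2\eps-\eps^2)-O(\log n)
\]
with a planar encoder of depth $O((\log n)^{3/4})$.
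\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:ED}]
Let $E$ purify $\rho_{AB}$, so that $0<H<q$ and $V=V(A|B)_\rho$. Use the measured variant with
\[
k=\big\lfloor nH+\sqrt{nV}\,\Phi^{-1}(2\eps-\eps^2)-2\gamma\big\rfloor,\qquad d=\frac{qn-k}2,\qquad b=\lceil K_2T_D(n,1/n)\rceil ,
\]
where $\gamma=K_1\log n$. Then $\xi(\cB)=W(\Lambda)+k-nH$, and Lemma~\ref{lemm:CLT} gives
\[
p:=\Pr[g=1]\geq(1-\eps)^2+c(\log n)/\sqrt n .
\]
Lemma~\ref{lemm:beta} with $\delta=1/n$ and $c_1=\theta_0=1$ gives $\beta\leq n^{-4}$. By Lemma~\ref{lemm:cut}, some realization of $U$ satisfies $\|\cN(\sigma)\|_1\leq Kn^{-2}$ for the state $\sigma:=G_gG_g^\dagger/p$. By Uhlmann's theorem and Lemma~\ref{lemm:NS},
\[
F(\rho_{AE}^{\otimes n},\sigma)\geq\Tr[G_1^\dagger G_g]/\sqrt p=\sqrt p .
\]
The fidelity is monotone under channels. It also satisfies $|F(\omega,\tau)-F(\omega,\tau')|\leq\|\sqrt\tau-\sqrt{\tau'}\|_2\leq\|\tau-\tau'\|_1^{1/2}$. Hence
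\[
F\big(\cT(U\rho_{AE}^{\otimes n}U^\dagger),\ \pi_C\otimes\sigma_{E^n}\big)\geq\sqrt p-K/n\geq1-\eps .
\]
Let $p_z$ be the probability of the outcome $z$. Let $F_z$ be the fidelity, given $z$, between the state of the $k$ remaining qubits and $E^n$ and the state $\pi\otimes\sigma_{E^n}$. The left side above equals $\sum_z(p_z2^{-2d})^{1/2}F_z$, which is at most $(\sum_zp_zF_z^2)^{1/2}$. Given $z$, the state of the remaining qubits, $B^n$ and $E^n$ is pure. By Uhlmann's theorem, Bob can therefore reach fidelity at least $F_z$ with $k$ maximally entangled pairs. The squared fidelity with a pure state is linear, so the overall fidelity is at least $(\sum_zp_zF_z^2)^{1/2}\geq1-\eps$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For independent copies of a state on qubit registers with positive conditional information variance, we determined up to constant factors the depth at which local unitary circuits decouple at a given small gap from the optimal rate. In two or more dimensions, sublogarithmic depth suffices to match the best global unitary to within $O(\log n)$ qubits. The depth is set by the distance over which fluctuations of the conditional entropy must be transported, which for $D\geq2$ is far smaller than the diameter of the system.

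Several questions remain open. Our upper and lower constants differ, and on a line it would be natural to find the exact second-order coefficient as a function of $t/\sqrt n$. The lower bounds concern unitary circuits without ancillas, so they leave open what measurement and feedback can achieve. We have not shown that the depths in Theorem~\ref{theo:ED} are necessary, and we have no bound on the complexity of Bob's decoder.

\end{document}
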